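\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pr}{\operatorname{pr}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bA}{\mathbf A}
\newcommand{\bE}{\mathbf E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\law}{\operatorname{law}}
\newcommand{\pto}{\underset{p}\rightarrow}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{center}
{\LARGE\bf The residual-based bootstrap for overfitted functional autoregressions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the residual-based bootstrap for a functional autoregression when the number $k_n$ of principal components may be a fixed fraction of the sample size. If $k_n/n\to c>0$, the estimated operator diverges and the empirical distribution of the residuals has the wrong limit. We prove that the two errors cancel at the level of second moments. Under a finite entropy condition on the transition law, and with no condition on the decay or the spacing of eigenvalues, the bootstrap imitates an autoregression with the true operator and explicit, partly Gaussian innovations. It is therefore valid for the sample mean for every $c<1$. For empirical covariance operators, under further regularity conditions, it multiplies the fourth cumulant term of the limiting covariance by $(1-c)^4/(1-c^4)$.
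\end{abstract}

\section{Introduction}

Functional autoregressions have been the basic model for time series of curves since the monograph \cite{Bosq}; see \cite{HK} for later developments. The process of order 1, or FAR(1)-process, takes values in a Hilbert space $\cH$ and satisfies
\begin{equation}\label{FAR}
X_{t+1}=\Psi X_t+\epsilon_{t+1}
\end{equation}
with a linear operator $\Psi$ and i.i.d.\ innovations $\epsilon_t$. The usual estimate $\hat\Psi_n$ comes from regressing $X_{t+1}$ on the first $k_n$ sample principal components of $X_t$. The residual-based bootstrap runs the fitted recursion with innovations drawn from the centered residuals.

Franke and Nyarige \cite{FN} proved that this procedure is valid for the sample mean and for the first two covariance operators. Their argument rests on two facts: $\hat\Psi_n$ is consistent in operator norm, and the empirical distribution of the residuals is consistent in the Mallows metric. Their conditions tie $k_n$ to the eigenvalues and eigenvalue gaps of the covariance operator. For the eigenvalues of Brownian motion they force $k_n=o(n^{1/24})$.

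We ask what the same procedure does when $k_n$ is of order $n$, so that both facts are false. The question is suggested by Lemma 5.4 of \cite{FN}, which says that the bootstrap series nearly reproduces the sample covariance operator. That lemma comes from a least squares identity which holds for every $k_n$. The variance which overfitting removes from the residuals must therefore return through the fitted operator. The identity does not tell us whether it returns with the right serial dependence or the right distribution, or even whether the fitted recursion is stable.

Earlier work on related schemes does not cover this situation. The theory of the functional sieve bootstrap \cite{Pap,PS} also lets the number of components grow slowly. Block and frequency domain methods \cite{DSW,PPS,RKP} do not fit an autoregression. Proportionally many parameters have been studied in linear regression, and the findings are negative. Bickel and Freedman \cite{BF83} and El Karoui and Purdom \cite{EP} show that the residual bootstrap for least squares fails if $p/n\to c>0$. Without rescaling, its variance is too small by the factor $1-c$. The positive result of Lopes \cite{Lopes} uses ridge residuals and designs of nearly low rank.

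For autoregressions the answer is different. Suppose that the transition law of (\ref{FAR}) has finite mean relative entropy with respect to some Gaussian measure, and let $k_n\to\infty$, $k_n/n\to c<1$. We show that the bootstrap imitates the FAR(1)-process with the \emph{true} operator $\Psi$ and with i.i.d.\ innovations distributed as
\begin{equation}\label{eta}
\eta^{(c)}=(1-c)\sum_{j=0}^\infty c^j\epsilon_j+\sqrt{\frac{2c}{1+c}}\;G ,
\end{equation}
where $G$ is an independent centered Gaussian element with the covariance operator of $\epsilon_0$. Following \cite{KPP}, we call this the companion process. Since $\eta^{(c)}$ and $\epsilon_0$ have the same covariance operator, the bootstrap is valid for the mean for all $c<1$. Under further regularity conditions, it is valid for the covariance operator if and only if $c=0$ or the innovations have no fourth cumulant. The number $k_n$ may depend on the data in any way. The entropy condition is a real restriction which \cite{FN} do not need, and we discuss it below.

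Section \ref{secmod} contains the assumptions and a class of examples. Section \ref{secres} gives the limit of the empirical distribution of the residuals and of their images under the powers of $\hat\Psi_n$. Section \ref{secboot} contains the bootstrap theorems, and the appendix contains the remaining proofs.

\section{The Model and the Estimates}\label{secmod}

Let $\cH$ be real, separable and of infinite dimension. We use the notation of \cite{FN}: $\|\cdot\|_\cL$ and $\|\cdot\|_\cS$ are the operator and Hilbert--Schmidt norms, $A^T$ is the adjoint of $A$, and $(y\otimes z)(x)=\langle y,x\rangle z$. Relative entropy is denoted by $D(\cdot\,\|\,\cdot)$. We observe $X_0,\dots,X_n$ from the stationary solution of (\ref{FAR}), and we assume:

\medskip\noindent
i) The $\epsilon_t$ are i.i.d.\ with law $F$, mean 0, $\E\|\epsilon_t\|^2<\infty$ and covariance operator $\Sigma$.

\noindent
ii) $\Psi$ is bounded, and $\|\Psi^{j}\|_\cL<1$ for some $j\ge1$.

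\noindent
iii) There is a centered Gaussian measure $\gamma$ with injective covariance operator $\Lambda$ such that
$$
J=\E D\big(\law(X_1\mid X_0)\,\|\,\gamma\big)<\infty .
$$

The measure $\gamma$ is used only in the proofs. Condition iii) implies that $\Sigma$ is injective. For a finite-dimensional subspace $\cV$ with orthogonal projection $\pi$, let
$$
J(\cV)=\E D\big(\law(\pi X_1\mid \pi X_0)\,\|\,\gamma\circ\pi^{-1}\big).
$$
Relative entropy is monotone and continuous along increasing $\sigma$-fields. Hence $J(\cV)\uparrow J$ along every increasing sequence of subspaces with dense union. For the covariance operators only, we need more moments and a rate for this convergence:

\medskip\noindent
iv) $(\E\langle X_0,y\rangle^{12})^{1/6}\le K_0\langle\Sigma y,y\rangle$ for some $K_0$ and all $y$, and there are subspaces $\cV_m$ of dimension $m$ with $J-J(\cV_m)=O(m^{-5})$.

\medskip
We have not optimized the exponents in iv). The next lemma covers innovations which consist of an arbitrary smooth part and rougher Gaussian noise.

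\begin{lemma}\label{examples}
Let $\epsilon_t=\xi_t+Z_t$, where $Z_t\sim\gamma$ is independent of $\xi_t$, and suppose that $\Psi X_0+\xi_1=\Lambda^{1/2}\alpha$ for a random $\alpha\in\cH$. Let $\phi_1,\phi_2,\dots$ be an orthonormal eigenbasis of $\Lambda$.

a) If $\E\|\alpha\|^2<\infty$, then iii) holds.

b) If $\E\|\alpha\|^{12}<\infty$ and $\sum_{j>m}\E\langle\alpha,\phi_j\rangle^2=O(m^{-5})$, then iv) holds.
\end{lemma}

\begin{proof}
a) Convexity of $D$ and the Cameron--Martin formula give $J\le\frac12\E\|\alpha\|^2$.

b) The moment bound follows from $\langle X_1,y\rangle=\langle Z_1,y\rangle+\langle\alpha,\Lambda^{1/2}y\rangle$ and $\Lambda\le\Sigma$. Let $\pi'$ project onto the span of $\phi_1,\dots,\phi_m$, and let $\cV$ be spanned by $\phi_j,\Psi^T\phi_j$, $j\le m$. The law $\mu'$ of $(X_0,\pi'\Lambda^{1/2}\alpha+Z_1)$ has a density with respect to $\law(X_0)\otimes\gamma$ which depends only on the projections of its two arguments onto $\cV$. By the chain rule and convexity,
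$$
J-J(\cV)\le D\big(\law(X_0,X_1)\,\|\,\mu'\big)\le\tfrac12\sum_{j>m}\E\langle\alpha,\phi_j\rangle^2 .
$$
As $\dim\cV\le2m$, the assertion follows.
\end{proof}

For example, let $\cH=L^2[0,1]$ and let $Z_t$ be a stationary Ornstein--Uhlenbeck path of arbitrarily small positive variance. Then a) covers every integral operator satisfying ii) with a continuously differentiable kernel, and every centered $\xi_t$ with finite second moment in the Sobolev space $H^1$. For Gaussian innovations with injective $\Sigma$, it covers Hilbert--Schmidt operators which are diagonal in an eigenbasis of $\Sigma$. It also covers the condition $\|\Sigma^{-1/2}\Psi\|_\cL<\infty$, under which Mas and Roche \cite{MR} bound the entropy relative to white noise and derive minimax prediction rates. On the other hand, iii) excludes innovations whose standardized Karhunen--Lo\`eve coefficients are i.i.d.\ and uniformly distributed.

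The estimates are exactly those of \cite{FN}. We estimate $\Gamma=\E X_t\otimes X_t$ and $C=\E X_t\otimes X_{t+1}$ by
$$
\hat\Gamma_n=\frac1n\sum_{t=0}^{n-1}X_t\otimes X_t,\qquad
\hat C_n=\frac1n\sum_{t=0}^{n-1}X_t\otimes X_{t+1}.
$$
With the ordered eigenvalues $\hat\lambda_j$ and eigenvectors $\hat v_j$ of $\hat\Gamma_n$, put
$$
\hat\Pi_{k_n}=\sum_{j=1}^{k_n}\hat v_j\otimes\hat v_j,\qquad
\hat\Gamma_n^\dagger=\sum_{j=1}^{k_n}\hat\lambda_j^{-1}\hat v_j\otimes\hat v_j,\qquad
\hat\Psi_n=\hat C_n\hat\Gamma_n^\dagger .
$$
The number $k_n$ may be any function of the data which satisfies
\begin{equation}\label{kn}
k_n\pto\infty,\qquad c_n:=k_n/n\le\bar c\quad\text{for some constant }\bar c<1 .
\end{equation}
Some upper bound is needed, because all residuals vanish if $k_n=n$. We leave the case $k_n/n\to1$ open.

\section{The empirical measure of the sample residuals and of their iterates}\label{secres}

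The Mallows metric on a separable Hilbert space is given by $d_2^2(F_1,F_2)=\inf\E\|U_1-U_2\|^2$, where the infimum runs over all couplings with $U_i\sim F_i$. The infimum is attained, and convergence in $d_2$ is equivalent to weak convergence together with convergence of second moments \cite[Lemmas 8.1 and 8.3]{BF81}. We often write random variables in place of their laws. Let
$$
\hat\epsilon_t=X_t-\hat\Psi_nX_{t-1},\qquad
\bar\epsilon=\frac1n\sum_{t=1}^n\hat\epsilon_t,\qquad
\tilde\epsilon_t=\hat\epsilon_t-\bar\epsilon ,
$$
and let $\hat F_n$ be the empirical distribution of $\tilde\epsilon_1,\dots,\tilde\epsilon_n$. Throughout, $G,G_0,G_1,\dots$ are independent $N(0,\Sigma)$ elements, independent of the innovations.

\begin{thm}\label{thmres}
Assume i)--iii) and (\ref{kn}). Let $F_c$ be the law of $(1-c)\epsilon_0+\sqrt{c(1-c)}\,G$.

a) $d_2(\hat F_n,F_{c_n})\pto0$. In particular, $d_2(\hat F_n,F)\pto0$ if and only if $k_n/n\pto0$.

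b) If $c_n\pto c>0$, then $\|\hat\Psi_n\|_\cL\pto\infty$.
\end{thm}

The law $F_c$ has covariance operator $(1-c)\Sigma$. It has the form known for least squares residuals with a Gaussian design \cite{EP}. In an autoregression, however, a resampled residual also acts on all later observations, so we need the joint distribution of its images under the powers of $\hat\Psi_n$. Let $\hat H_n$ be the empirical distribution of the $n$ sequences $(\hat\Psi_n^h\tilde\epsilon_t)_{h\ge0}$. For $0\le c<1$, with $0^0=1$, define
\begin{equation}\label{zeta}
p_j=(1-c)c^j,\qquad
\zeta_j^{(c)}=p_j\epsilon_j+\sqrt{p_j(1-p_j)}\,G_j,\qquad
R_h^{(c)}=\sum_{j=0}^h\Psi^{h-j}\zeta_j^{(c)},
\end{equation}
and let $H_c$ be the law of $(R_h^{(c)})_{h\ge0}$.

\begin{thm}\label{thmiter}
Assume i)--iii) and (\ref{kn}).

a) There are $K<\infty$ and $\rho<1$ such that, with probability tending to 1,
$$
\frac1n\sum_{t=1}^n\|\hat\Psi_n^h\tilde\epsilon_t\|^2\le K\rho^h\qquad\text{for all }h\ge0 .
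$$

b) $d_2(\hat H_n,H_{c_n})\pto0$, where $d_2$ refers to the sequence space $\ell^2(\cH)$.

\noindent Both statements also hold with $\hat\epsilon_t$ in place of $\tilde\epsilon_t$.
\end{thm}

Thus one residual acts like a sequence of independent shocks $\zeta_0^{(c)},\zeta_1^{(c)},\dots$, which enter the true recursion after $0,1,\dots$ steps. Their covariance operators $p_j\Sigma$ add up to $\Sigma$. Theorem \ref{thmres} sees only the first of them.

\section{The residual-based bootstrap}\label{secboot}

Given the data, let $\epsilon_1^*,\epsilon_2^*,\dots$ be i.i.d.\ with law $\hat F_n$, and put
$$
X_t^*=\hat\Psi_nX_{t-1}^*+\epsilon_t^*,\qquad t\ge1 .
$$
We allow both initial values proposed in \cite{FN}, namely $X_0^*=0$ and $X_0^*=X_0$. Laws of bootstrap quantities and the expectation $\E^*$ are conditional on the data.

The companion process $X^{(c)}$ is the stationary solution of (\ref{FAR}) with i.i.d.\ innovations distributed as in (\ref{eta}). For a map $f$ from $\cH^{l+1}$ into a separable Hilbert space and a process $Y$, let
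$$
T_n(Y)=\frac1{\sqrt n}\sum_{t=0}^{n-1}\big\{f(Y_t,\dots,Y_{t+l})-\E f(Y_t,\dots,Y_{t+l})\big\},
$$
with $\E^*$ in place of $\E$ for bootstrap processes.

\begin{thm}\label{thmcomp}
Assume i)--iii) and (\ref{kn}), and let $f$ be Lipschitz continuous. If $\mu_{n,c}$ denotes the law of $T_n(X^{(c)})$, then
$$
d_2\big(T_n(X^*),\mu_{n,c_n}\big)\pto0 .
$$
\end{thm}

The companion process has the law of the data if $c=0$, and for every $c$ if the innovations are Gaussian. In these cases the bootstrap is valid for all such statistics. In general, a cumulant of $\eta^{(c)}$ of order $r\ge3$ equals that of $\epsilon_0$ multiplied by $\sum_jp_j^r=(1-c)^r/(1-c^r)$.

\subsection{Bootstrapping the sample mean}

Let $\bar X_n=n^{-1}\sum_{t=0}^{n-1}X_t$ and $\bar X_n^*=n^{-1}\sum_{t=0}^{n-1}X_t^*$. The limit law of the mean depends only on $\Psi$ and $\Sigma$, which the companion process shares with the data.

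\begin{thm}\label{thmmean}
Under i)--iii) and (\ref{kn}),
$$
n\,d_2^2(\bar X_n,\bar X_n^*)\pto0 .
$$
\end{thm}

This is the conclusion of Theorem 4.1 of \cite{FN}, now for truncation levels as large as $0.99n$ and with two moments. It also shows that the residuals should not be corrected for degrees of freedom. Multiplying them by $(1-c_n)^{-1/2}$, as is customary in regression, gives them the right covariance operator. It also inflates the bootstrap covariance of the mean by the factor $(1-c_n)^{-1}$.

\subsection{Bootstrapping the covariance operators}

Let $\hat\Gamma_n^*$ and $\hat C_n^*$ be computed from $X_0^*,\dots,X_n^*$. We regard covariance operators as elements of the Hilbert--Schmidt space. The pair $\sqrt n(\hat\Gamma_n-\Gamma,\hat C_n-C)$ has a centered Gaussian limit. Denote its covariance operator by $\Omega$, and let $\Omega_G$ be the corresponding operator when $F$ is replaced by $N(0,\Sigma)$.

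\begin{thm}\label{thmcov}
Assume i)--iv) and (\ref{kn}), and let $\kappa(c)=(1-c)^4/(1-c^4)$. Then
$$
d_2\Big(\sqrt n\big(\hat\Gamma_n^*-\hat\Gamma_n,\ \hat C_n^*-\hat C_n\hat\Pi_{k_n}\big),\
N\big(0,\ \Omega_G+\kappa(c_n)(\Omega-\Omega_G)\big)\Big)\pto0 .
$$
Consequently, $n\,d_2^2(\hat\Gamma_n-\Gamma,\hat\Gamma_n^*-\hat\Gamma_n)\pto0$ if and only if
$$
k_n/n\pto0\qquad\text{or}\qquad \E\langle\epsilon_0,y\rangle^4=3\langle\Sigma y,y\rangle^2\ \text{ for all }y .
$$
In both cases, also $n\,d_2^2(\hat C_n-C,\hat C_n^*-\hat C_n\hat\Pi_{k_n})\pto0$.
\end{thm}

The centering $\hat C_n\hat\Pi_{k_n}$ found in \cite{FN} thus remains correct over the whole range (\ref{kn}). The fourth cumulant term, in contrast, is lost quickly: $\kappa(0.1)\approx0.66$ and $\kappa(0.25)\approx0.32$.

\section{Appendix - Technical Lemmas and Proofs}

We write whp for ``with probability tending to 1''. The constants $K<\infty$ and $\rho<1$ may change from line to line, and they do not depend on $n$, $k$ or $h$. On $\RR^n$, $|\cdot|$ and $|\cdot|_6$ are the $\ell^2$ and $\ell^6$ norms, $e_n$ is the last unit vector, and $\Pi_M$ is the orthogonal projection onto a subspace $M$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Let $\bar k=\lfloor\bar cn\rfloor$.

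The \emph{array with rows} $a_1,\dots,a_n\in\cH$ is the operator $\bA:\cH\to\RR^n$ with $(\bA y)_t=n^{-1/2}\langle a_t,y\rangle$. It satisfies $\|\bA\|_\cS^2=n^{-1}\sum_t\|a_t\|^2$. Hence the Mallows distance between the empirical distributions of the rows of two arrays is at most their Hilbert--Schmidt distance.

Let $\bX$ have rows $X_0,\dots,X_{n-1}$, and let $\bY$ have rows $X_1,\dots,X_n$. Then $\hat\Gamma_n=\bX^T\bX$ and $\hat C_n=\bY^T\bX$. Let $S(u_1,\dots,u_n)=(u_2,\dots,u_n,0)$. For the truncation level $k$, put
$$
P=P_k=\bX\hat\Gamma_n^\dagger\bX^T,\qquad
b=n^{-1/2}\bX\hat\Gamma_n^\dagger X_n,\qquad
B=\bY\hat\Gamma_n^\dagger\bX^T=SP+e_nb^T .
$$
The matrix $P$ projects onto the first $k$ eigenvectors of $\bX\bX^T$. We have $\bX\hat\Psi_n^T=P\bY$ and $\bY\hat\Psi_n^T=B\bY$. Therefore the arrays with rows $\hat\Psi_n^hX_t$, $\hat\Psi_n^{h+1}X_{t-1}$ and $\hat\Psi_n^h\hat\epsilon_t$, $1\le t\le n$, are
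\begin{equation}\label{arrays}
B^h\bY,\qquad PB^h\bY\qquad\text{and}\qquad(I-P)B^h\bY .
\end{equation}

Let $\PP_n$ be the law of $(X_0,\dots,X_{n-1})$, and let $\QQ_n=\gamma^{\otimes n}$. Under $\QQ_n$, and hence under $\PP_n\ll\QQ_n$, the matrix $\bX\bX^T$ has a density, so its eigenvalues are a.s.\ positive and distinct. Under $\QQ_n$, the projection $P$ is uniformly distributed. Comparing the shift with a uniformly distributed subspace is also the starting point of \cite{BG} for large vector autoregressions. Our plan is to prove exponential bounds under such rotation invariance and to transfer them to $\PP_n$.

Let $\mathcal G$ be a $\sigma$-field and $M\subset\RR^n$ a $\mathcal G$-measurable subspace. We call $\bX$ \emph{$M$-invariant given $\mathcal G$} if its conditional law is unchanged by $\bX\mapsto O\bX$ for every orthogonal $O$ which fixes $M$ pointwise. This map preserves $\hat\Gamma_n$ and sends $P$ to $OPO^T$.

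\begin{lemma}\label{change}
a) If $\QQ_n(A_n)\le e^{-(J+2)n}$ for large $n$, then $\PP_n(A_n)\to0$.

b) Let $\cV\subset\cH$ have finite dimension and projection $\pi$. Put $\mathcal F=\sigma(\pi X_0,\dots,\pi X_{n-1})$ and $V_0=\bX\cV$. Let $\QQ_n^\cV$ agree with $\PP_n$ on $\mathcal F$ and have the same conditional law given $\mathcal F$ as $\QQ_n$. Under $\QQ_n^\cV$, $\bX$ is $V_0$-invariant given $\mathcal F$. For every event $A$,
\begin{equation}\label{entropy}
\PP_n(A)\le\frac{n(J-J(\cV))+J+1}{\log(1/\QQ_n^\cV(A))}.
\end{equation}
\end{lemma}

\begin{proof}
a) Let $\mu=\law(X_0)$, and let $\ell(x,\cdot)$ be the transition density with respect to $\gamma$. By convexity, $D(\mu\|\gamma)\le J$. The ergodic theorem shows that, whp under $\PP_n$,
$$
\frac{d\PP_n}{d\QQ_n}=\frac{d\mu}{d\gamma}(X_0)\prod_{t=1}^{n-1}\ell(X_{t-1},X_t)\le e^{(J+1)n}.
$$

b) Under $\QQ_n$, regress $X_t$ on $\pi X_t$. This splits $\bX$ into an $\mathcal F$-measurable array with range in $V_0$ and an array of i.i.d.\ centered Gaussian rows independent of $\mathcal F$. The invariance follows.

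By the chain rule and convexity, $D(\PP_n\|\QQ_n)\le nJ$, while the restrictions to $\mathcal F$ have relative entropy at least $(n-1)J(\cV)$. The difference of these two entropies is $D(\PP_n\|\QQ_n^\cV)$. Now use the standard inequality $\PP(A)\log(1/\QQ(A))\le D(\PP\|\QQ)+\log2$.
\end{proof}

The next lemma gives the stability of the fitted recursion. Splitting the sphere into a part with a small net and a part with good small ball bounds is a device from the theory of smallest singular values \cite{RV08}.

\begin{lemma}\label{stable}
There is $\rho_0<1$ such that, whp, $\|(SP_k)^h\|_\cL\le K\rho_0^h$ for all $h\ge0$ and $k\le\bar k$.
\end{lemma}

\begin{proof}
\textbf{a)} Write $\bar P=P_{\bar k}$. For a fixed subspace $E$ of dimension $d$ and $0<s<1$,
\begin{equation}\label{small}
\QQ_n\big(\|(I-\bar P)\Pi_E\|_\cL\le s\big)\le(2s^{1-\bar c})^{dn}.
\end{equation}
Indeed, we may instead fix $\bar P$ and let $E$ be the range of a standard Gaussian $n\times d$ matrix. The event then implies $\chi^2_a\le s^2(\chi_a^2+\chi_{a'}^2)$ for independent chi-square variables with $a=d(n-\bar k)$ and $a'=d\bar k$ degrees of freedom. This has probability at most
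$$
\E\exp\{(\chi_a^2+\chi_{a'}^2-s^{-2}\chi_a^2)/4\}\le2^{(a+a')/2}s^a .
$$

\textbf{b)} Let $U(u_1,\dots,u_n)=(u_2,\dots,u_n,u_1)$, and fix $r$ with $(r+1)(1-\bar c)>1$. We show that, for some $\delta>0$, whp
\begin{equation}\label{escape}
\max_{0\le j\le r}|(I-\bar P)U^jv|>\delta\qquad\text{for all unit vectors }v .
\end{equation}
Choose $s<1/5$ with $2e(5s)^{1-\bar c}\le e^{-J-3}$. Let $\mathcal Q$ be the set of real polynomials of degree at most $r$ whose coefficient vector has length 1. Let $T_\sigma$ be the set of unit vectors $v$ with $|q(U)v|<\sigma$ for some $q\in\mathcal Q$.

Each $v\in T_\sigma$ satisfies $|q(U)v|<2\sigma$ for some $q$ in a finite subset of $\mathcal Q$ which does not depend on $n$. Then $v$ is within $2\sqrt\sigma$ of the span $E_q$ of the eigenvectors of $q(U)^Tq(U)$ with eigenvalues at most $\sigma$. The dimension of $E_q$ is the number of $n$-th roots of unity with $|q(z)|^2\le\sigma$. If $r+1$ of them have mutual distances at least $\tau$, Lagrange interpolation gives
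$$
1\le\max_{|z|=1}|q(z)|\le(r+1)\sqrt\sigma\,(2/\tau)^r .
$$
For given $\tau$ and small $\sigma$ this is impossible, and so $\dim E_q\le r(\tau n+1)$. The unit ball of $E_q$ has an $s$-net of at most $(3/s)^{\dim E_q}$ points. Choose first $\tau$ and then $\sigma\le s^2/4$ small. For large $n$, the set $T_\sigma$ then has a $4s$-net of at most $e^n$ unit vectors. By (\ref{small}) with $d=1$, the $\QQ_n$-probability that $|(I-\bar P)v|\le s$ for some $v\in T_\sigma$ is at most $e^{-(J+3)n}$.

The set of unit vectors outside $T_\sigma$ contains a $\delta$-net of itself with at most $(3/\delta)^n$ points. For a point $v'$ of this net, $E=\operatorname{span}(v',\dots,U^rv')$ has dimension $r+1$. If (\ref{escape}) fails for a vector within $\delta$ of $v'$, then $\|(I-\bar P)\Pi_E\|_\cL\le2\delta\sqrt{r+1}/\sigma$. By (\ref{small}), the $\QQ_n$-probability that this happens for some $v'$ is at most
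$$
\Big[\frac3\delta\Big\{2\big(2\delta\sqrt{r+1}/\sigma\big)^{1-\bar c}\Big\}^{r+1}\Big]^n .
$$
By the choice of $r$, this is at most $e^{-(J+3)n}$ for small $\delta\le s$. Lemma \ref{change} a) now gives (\ref{escape}).

\textbf{c)} Let $k\le\bar k$, $|v|=1$, $v_j=(SP_k)^jv$ and $\beta^2=1-|v_{r+1}|^2$. The map $S$ is $U$ followed by an orthogonal projection. By Pythagoras, $|(I-P_k)v_j|\le\beta$ and $|v_{j+1}-Uv_j|\le2\beta$ for $j\le r$. Hence
$$
|(I-\bar P)U^jv|\le|(I-P_k)U^jv|\le(2r+1)\beta,\qquad j\le r .
$$
By (\ref{escape}), $\|(SP_k)^{r+1}\|_\cL^2\le1-\delta^2/(2r+1)^2$.
\end{proof}

We next remove the last observation $X_n$. Put $\bY_h=(SP)^hS\bX$.

\begin{lemma}\label{last}
Whp, for all $h\ge0$ and $k\le\bar k$,
$$
\|B^h\|_\cL\le K\rho^h,\qquad\|B^h\bY-\bY_h\|_\cS\le K\rho^hn^{-1/2}\log n .
$$
\end{lemma}

\begin{proof}
\textbf{a)} Let $\theta=\|\Lambda^{1/2}\hat\Gamma_n^\dagger\Lambda^{1/2}\|_\cL$. If $X_n\sim\gamma$ is independent of $\bX$, then $b$ is conditionally centered Gaussian, and its covariance matrix has norm $\theta/n$. Both $\theta$ and $|b|^2=n^{-1}\langle X_n,\hat\Gamma_n^\dagger X_n\rangle$ increase with $k$. We first show that $\theta\le K$ whp for $k=\bar k$.

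Work under $\QQ_{n+1}$. Let $\tilde\bX$ be $\bX$ with the row $X_n$ appended, keeping the factor $n^{-1/2}$. Let $\tilde P$ project onto the first $\bar k$ eigenvectors of $\tilde\bX\tilde\bX^T$, and let $\tau$ be the next eigenvalue. Interlacing gives $0<\tau\le\hat\lambda_{\bar k}$. Hence $|b|^2\le2a$, where $a=n^{-1}\langle X_n,(\hat\Gamma_n+\tau)^{-1}X_n\rangle$. By the Sherman--Morrison formula,
$$
\frac1{1+a}=\tau\,e_{n+1}^T(\tilde\bX\tilde\bX^T+\tau)^{-1}e_{n+1}\ge\frac12|(I-\tilde P)e_{n+1}|^2 .
$$
Since $\tilde P$ is uniformly distributed, (\ref{small}) yields $\QQ_{n+1}(|b|^2>K)\le e^{-(J+3)n}$ for large $K$. On the other hand, for large $n$,
$$
\QQ_{n+1}(|b|^2>K)\ge\QQ_n(\theta>K)\pr(\chi_1^2>n)\ge e^{-n}\QQ_n(\theta>K).
$$
So Lemma \ref{change} a) applies to the event $\{\theta>K\}$.

\textbf{b)} Now work under $\PP_n\otimes\gamma$. By a), $\max_k|b|\le K$ whp. A centered Gaussian element $Z$ satisfies $\pr(\|Z\|^2>s^2\E\|Z\|^2)\le2e^{-s^2/4}$. Apply this conditionally on $\bX$ with $s=(j+1)\log n$, and sum over $j$ and $k$. Together with Lemma \ref{stable}, this shows that whp, for all $j\ge0$ and $k\le\bar k$,
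\begin{equation}\label{bsmall}
|b^T(SP)^je_n|+\|\bY_j^Tb\|\le K(j+1)\rho_0^j\,n^{-1/2}\log n .
\end{equation}
These bounds also hold whp under $\PP_{n+1}$, because its density $\ell(X_{n-1},X_n)$ with respect to $\PP_n\otimes\gamma$ is tight under $\PP_{n+1}$.

\textbf{c)} Fix $\rho_1\in(\rho_0,1)$. For complex $|z|\le1/\rho_1$, the matrices $A_z=(I-zSP)^{-1}$ are uniformly bounded, and $|zb^TA_ze_n|\le1/2$ for large $n$ by (\ref{bsmall}). Hence
$$
(I-zB)^{-1}=A_z+\frac{zA_ze_nb^TA_z}{1-zb^TA_ze_n}
$$
is uniformly bounded on this disc. Cauchy's estimate gives $\|B^h\|_\cL\le K\rho_1^h$. The second assertion follows from (\ref{bsmall}), from $\|\bY-S\bX\|_\cS=n^{-1/2}\|X_n\|$ and from
\[
B^h\bY-\bY_h=B^h(\bY-S\bX)+\sum_{j<h}B^{h-1-j}e_nb^T\bY_j .\qedhere
\]
\end{proof}

For fixed $h$ we use Bolthausen's conditioning technique \cite{Bolt}, in the form used for rotation invariant matrices in \cite{RSF}.

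\begin{lemma}\label{cond}
Let $\bX$ be $M$-invariant given $\mathcal G$. Let $a=Pu$ for a $\mathcal G$-measurable $u\in M$, or let $a=\bX\hat v_i$. On an extended probability space there is $g\sim N(0,I/n)$, independent of $\mathcal G$, such that $(I-\Pi_M)a$ is a nonnegative multiple of $(I-\Pi_M)g$, and $\bX$ is $(M+\RR a)$-invariant given $\mathcal G,a,g$.
\end{lemma}

\begin{proof}
If $O$ fixes $M$, replacing $\bX$ by $O\bX$ replaces $a$ by $Oa$. Hence, given $\mathcal G$ and $a\notin M$, the direction $\omega$ of $(I-\Pi_M)a$ is uniform on the unit sphere of $M^\perp$. For the same reason, the law of $\bX$ given $\mathcal G$ and $a$ is invariant under those $O$ which also fix $a$. Take an independent $g'\sim N(0,I/n)$. Put $g=\Pi_Mg'+|(I-\Pi_M)g'|\,\omega$ if $a\notin M$, and $g=g'$ otherwise.
\end{proof}

Let $\bE=S\bX-\bX\Psi^T$. This array has rows $\epsilon_1,\dots,\epsilon_{n-1},-\Psi X_{n-1}$.

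\begin{lemma}\label{fixed}
Fix $h_0$, and fix $y_1,\dots,y_d$ with $\langle\Sigma y_i,y_{i'}\rangle=\delta_{ii'}$. Let $W$ be the matrix with columns $\bE y_i$. Let $\Delta_k$ be the Mallows distance between the empirical distribution of the rows of the matrix
$$
\sqrt n\,\big((I-P_k)(SP_k)^jW\big)_{0\le j\le h_0}
$$
and the law of $(\langle\zeta_j^{(k/n)},y_i\rangle)_{j\le h_0,\,i\le d}$. Then $\max_{k\le\bar k}\Delta_k\pto0$.
\end{lemma}

\begin{proof}
Fix a finite-dimensional $\cV$ which contains all $y_i$ and $\Psi^Ty_i$. Let $\mathcal F$ and $V_0$ be as in Lemma \ref{change}, so that $W$ is $\mathcal F$-measurable. By the ergodic theorem, almost surely $\Pi_{V_0}S^jW\to0$ for every $j$, and the empirical distribution of the rows of $\sqrt n(S^jW)_{j\le h_0}$ converges in $d_2$ to the law of $(\langle\epsilon_j,y_i\rangle)_{j,i}$.

\textbf{a)} Fix a deterministic sequence $(W,V_0)$ with these properties. Let $\bX'$ be any deterministic array with $n$ distinct positive singular values, and let $P'$ be its projection of rank $k$, where $k/n\to c\le\bar c$. Let $O$ be Haar distributed on the orthogonal maps which fix $V_0$, and put $\bX=O\bX'$, so that $P=OP'O^T$. We show that $\Delta_k\pto0$.

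Apply Lemma \ref{cond} successively with $u$ running through a basis of $V_0$. This produces $M=V_0+PV_0$. Here and after each later step, $M$ has bounded dimension, $PM\subset M$, and the restriction of $P$ to $M$ is known. Conditionally, the restriction of $P$ to $M^\perp$ is therefore a uniformly distributed projection of rank $k-O(1)$.

Let $u$ be a known vector with $|u|=O_p(1)$ and $\Pi_Mu\pto0$, and put $u'=(I-\Pi_M)u$. Then
$$
Pu'=\beta u'+\sqrt{\beta(1-\beta)}\,|u'|\,\omega,
$$
where $\beta\pto c$ is a Beta variable and $\omega$ is a unit vector orthogonal to $M+\RR u$. Lemma \ref{cond}, applied with $M+\RR u$, gives a new independent $g\sim N(0,I/n)$ with
\begin{equation}\label{step}
Pu=cu+\sqrt{c(1-c)}\,|u|\,g+o_p(1).
\end{equation}
After this step we add $u$ and $Pu$ to $M$.

We apply (\ref{step}) to one column of $u_j=(SP)^jW$ after another, for $j=0,1,\dots,h_0$, and we collect the new Gaussian vectors in $n\times d$ matrices $g_j$. We claim that
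\begin{equation}\label{uj}
\begin{aligned}
u_j&=c^jS^jW+\sum_{i<j}c^{j-1-i}\sqrt{c^{i+1}(1-c)}\;S^{j-i}g_i+o_p(1),\\
Pu_j&=cu_j+\sqrt{c^{j+1}(1-c)}\;g_j+o_p(1).
\end{aligned}
\end{equation}
The columns of all matrices $S^lW$ and $S^lg_i$ are asymptotically orthonormal. They are also asymptotically orthogonal to $V_0$ and to the Gaussian vectors used for $PV_0$. Assign the level $l$ to $S^lW$ and the level $l+i$ to $S^lg_i$. The first line of (\ref{uj}) contains only terms of level $j$, it does not contain $g_j$, and it gives $u_j^Tu_j\pto c^jI$.

Let $c>0$. The current $M$ lies in the span of $V_0$, the Gaussian vectors used so far and the columns treated so far. These form an asymptotically orthogonal system with norms bounded away from zero, and the next column is asymptotically orthogonal to all of them. So (\ref{step}) applies and yields the second line of (\ref{uj}). Multiplication by $S$ yields the first line for $j+1$, which proves the claim by induction. If $c=0$, the steps for $j=0$ give $PW\pto0$, and the claim follows at once.

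By (\ref{uj}), $(I-P)u_j$ equals, up to $o_p(1)$, the sum of $p_jS^jW$ and a linear combination of the Gaussian matrices of level $j$. The squared coefficients of this combination add up to
$$
(1-c)^2(c^j-c^{2j})+c^{j+1}(1-c)=p_j(1-p_j).
$$
The Gaussian rows form an $h_0$-dependent sequence. By the law of large numbers, the joint empirical distribution of the rows of all $\sqrt nS^lW$ and $\sqrt nS^lg_i$ converges in $d_2$, in probability, to the corresponding product law. Different $j$ involve different levels, so $\Delta_k\pto0$.

\textbf{b)} Fix $\delta>0$. In a) the sequences $P'$ and $k$ were arbitrary, and the argument applies along subsequences. Hence there are events $A_n\in\mathcal F$ with $\PP_n(A_n)\to1$ on which $\|W\|_\cL\le2$ and the median of $\Delta_k$ with respect to $O$ is at most $\delta$, for all $P'$ and all $k\le\bar k$.

On $A_n$, $\Delta_k$ is a Lipschitz function of $O$ in the Hilbert--Schmidt norm, with constant $4(h_0+1)^2$. We may restrict $O$ to determinant 1, because the reflection along a vector in $V_0^\perp\cap\ker P'$ commutes with $P'$. By the theorem of Gromov and Milman \cite{GM}, a 1-Lipschitz function on $SO(N)$ exceeds its median by more than $s$ with probability at most $a_1e^{-a_2Ns^2}$, where $a_1,a_2>0$ are absolute constants. Under $\QQ_n^\cV$, the conditional law of $\bX$ is a mixture of the laws considered in a). Therefore, for large $n$,
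$$
\QQ_n^\cV\Big(A_n\cap\big\{\max_{k\le\bar k}\Delta_k>2\delta\big\}\Big)\le e^{-an},
$$
where $a>0$ depends on $\delta$ and $h_0$ but not on $\cV$. By (\ref{entropy}),
$$
\limsup_{n\to\infty}\PP_n\Big(\max_{k\le\bar k}\Delta_k>2\delta\Big)\le\frac{J-J(\cV)}a .
$$
The left side does not depend on $\cV$, and the right side can be made arbitrarily small.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{thmiter}})
Centering increases neither second moments nor the Mallows distance to a centered law, so it suffices to treat the $\hat\epsilon_t$. Part a) follows from (\ref{arrays}) and Lemma \ref{last}. Also $\E\|R_h^{(c)}\|^2\le K\rho^h$ uniformly in $c\le\bar c$. For b) it therefore suffices to consider the coordinates $h\le h_0$ for fixed $h_0$.

Let $P=P_{k_n}$. If $\pi$ is an orthogonal projection of rank at most $k_n$, then $\|(I-P)\bX\|_\cS^2=\sum_{j>k_n}\hat\lambda_j\le\|\bX(I-\pi)\|_\cS^2$. Since $k_n\pto\infty$, this gives
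\begin{equation}\label{tail}
\|(I-P)\bX\|_\cS\pto0 .
\end{equation}
From $S\bX=\bX\Psi^T+\bE$ and (\ref{tail}) we get $\bY_h=\bY_{h-1}\Psi^T+(SP)^h\bE+o_p(1)$ for $h\ge1$. With Lemma \ref{last}, it follows that in Hilbert--Schmidt norm
$$
(I-P)B^h\bY=\sum_{j=0}^h(I-P)(SP)^j\bE\,(\Psi^T)^{h-j}+o_p(1).
$$
In view of (\ref{zeta}), it remains to compare the joint empirical distribution of the rows of the arrays $(I-P)(SP)^j\bE$, $j\le h_0$, with the law of $(\zeta_j^{(c)})_{j\le h_0}$ at $c=c_n$. After both are projected by a fixed $\pi$ of finite rank, Lemma \ref{fixed} shows that their distance tends to 0. Since $I-P$ and $SP$ are contractions, projecting changes each coordinate on either side by at most $\E\|(I-\pi)\epsilon_0\|^2+o_p(1)$ in mean square. This is arbitrarily small for suitable $\pi$.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{thmres}})
The first assertion of a) is the coordinate $h=0$ of Theorem \ref{thmiter}. The second holds because $d_2(F_c,F)$ is continuous in $c$ and vanishes only at $c=0$.

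For b), fix a unit vector $y$, and let $k'=\lceil k_n/2\rceil$. Theorem \ref{thmiter}, applied to $k_n$ and to $k'$, gives
$$
|(I-P_{k'})\bX\hat\Psi_n^Ty|^2=|(I-P_{k'})\bY y|^2-|(I-P_{k_n})\bY y|^2\pto\tfrac c2\langle\Sigma y,y\rangle>0 .
$$
By (\ref{tail}) for $k'$, this forces $\|\hat\Psi_n^Ty\|\pto\infty$.
\end{proof}

We use the following bound in terms of the dependence measure of \cite{Wu}. Let $V_t=v(\xi_t,\xi_{t-1},\dots)$ take values in a Hilbert space, where the $\xi_t$ are i.i.d., and let $V_0^{(h)}$ be obtained by replacing $\xi_{-h}$ with an independent copy. Decomposing $V_t$ into martingale differences gives
\begin{equation}\label{wu}
\Big\|\sum_{t=1}^n(V_t-\E V_t)\Big\|_2\le\sqrt n\sum_{h\ge0}\|V_0-V_0^{(h)}\|_2 .
\end{equation}

\begin{lemma}\label{couple}
Let $\nu\in\{1,2\}$, and suppose that $\|f(x)-f(x')\|\le K(1+\|x\|+\|x'\|)^{\nu-1}\|x-x'\|$. For each $n$, let $(R_s,R_s')$, $s\in\mathbb Z$, be i.i.d.\ pairs of $\cH$-valued sequences such that, for every $h$,
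$$
\|R_{0,h}\|_{2\nu}+\|R'_{0,h}\|_{2\nu}\le K\rho^h,\qquad\|R_{0,h}-R'_{0,h}\|_{2\nu}\to0\quad(n\to\infty).
$$
Then $Y_t=\sum_hR_{t-h,h}$ and $Y_t'=\sum_hR'_{t-h,h}$ satisfy $\|T_n(Y)-T_n(Y')\|_2\to0$.
\end{lemma}

\begin{proof}
Apply (\ref{wu}) to $V_t=f(Y_{t-l},\dots,Y_t)-f(Y'_{t-l},\dots,Y'_t)$. By H\"older's inequality, the $h$-th term on the right is at most $K\rho^h$. It is also at most $2\|V_0\|_2$, which tends to 0. Dominated convergence completes the proof.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{thmcomp}})
\textbf{a)} We first treat the initial value. By (\ref{arrays}), Lemma \ref{last} and the definition of the residuals, whp for all $t\ge0$ and all $t\le n$, respectively,
\begin{equation}\label{init}
\|\hat\Psi_n^tX_0\|\le K\sqrt n\,\rho^t,\qquad
\hat\Psi_n^tX_0=X_t-\sum_{s=1}^t\hat\Psi_n^{t-s}\hat\epsilon_s .
\end{equation}
The laws $H_c$, $c\le\bar c$, have uniformly integrable squared norms. So Theorem \ref{thmiter} b) implies $\max_s\|\hat\Psi_n^h\hat\epsilon_s\|=o_p(\sqrt n)$ for every $h$. Using the identity in (\ref{init}) for small $t$ and the inequality for large $t$, we get
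\begin{equation}\label{init1}
\sum_{t\ge0}\|\hat\Psi_n^tX_0\|=o_p(\sqrt n).
\end{equation}

\textbf{b)} By passing to subsequences, we may assume that all statements proved so far hold almost surely. We fix a sample path and, passing to a further subsequence, assume that $c_n\to c$. Then $d_2(\hat H_n,H_c)\to0$. Let $(R_s^*,R_s)$, $s\in\mathbb Z$, be i.i.d.\ optimal couplings of $\hat H_n$ and $H_c$, and put
$$
\epsilon_s^*=R^*_{s,0},\qquad Y_t^*=\sum_{h\ge0}R^*_{t-h,h},\qquad Y_t=\sum_{h\ge0}R_{t-h,h}.
$$
By Theorem \ref{thmiter} and Lemma \ref{couple} with $\nu=1$, we have $\|T_n(Y^*)-T_n(Y)\|_2\to0$.

Write $R_{s,h}=\sum_{j\le h}\Psi^{h-j}\zeta_{s,j}$, where the $\zeta_{s,j}$ are independent and distributed as $\zeta_j^{(c)}$. Then
$$
Y_t=\sum_{i\ge0}\Psi^i\eta_{t-i},\qquad\eta_t=\sum_{j\ge0}\zeta_{t-j,j}.
$$
Different $\eta_t$ use disjoint sets of the $\zeta_{s,j}$, so they are i.i.d. Since $\sum_jp_j(1-p_j)=2c/(1+c)$, their law is that of (\ref{eta}). Thus $Y$ is the companion process. Applying Lemma \ref{couple} to (\ref{zeta}) with the parameters $c_n$ and $c$ gives, in the same way, $d_2(\mu_{n,c_n},\mu_{n,c})\to0$.

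Finally,
\begin{equation}\label{start}
X_t^*-Y_t^*=\hat\Psi_n^tX_0^*-\sum_{h\ge t}R^*_{t-h,h}.
\end{equation}
By (\ref{init1}) and Theorem \ref{thmiter} a), $\sum_t\|X_t^*-Y_t^*\|_2=o(\sqrt n)$. Hence $\|T_n(X^*)-T_n(Y^*)\|_2\to0$.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{thmmean}})
Take $f(x)=x$ in the preceding proof, and note that $\sqrt n\,\E^*\bar X_n^*\to0$ by (\ref{init1}). Summing (\ref{FAR}) shows that $\sqrt n\bar X_n$ differs from $(I-\Psi)^{-1}n^{-1/2}\sum_{t=1}^n\epsilon_t$ by $O(n^{-1/2})$ in $L^2$. So it converges in $d_2$ to the law of $(I-\Psi)^{-1}G$. The same holds for the companion process, whose innovations also have covariance operator $\Sigma$.
\end{proof}

For the covariance operators we need higher moments of the iterated residuals and a rate for their means.

\begin{lemma}\label{six}
Under i)--iv) and (\ref{kn}), whp for all $h\ge0$,
$$
\Big(\frac1n\sum_{t=1}^n\|\hat\Psi_n^h\hat\epsilon_t\|^6\Big)^{1/6}\le K\rho^h,\qquad
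\|\hat\Psi_n^h\bar\epsilon\|\le K\rho^hn^{-0.26}.
$$
\end{lemma}

\begin{proof}
For an array $\bA$ with rows $a_t$ and row mean $\bar a$, we have $(n^{-1}\sum_t\|a_t\|^6)^{1/6}\le n^{1/3}\|\bA\|_\cS$ and $\|\bar a\|\le\|\bA\|_\cS$. By Lemma \ref{last}, this settles all $h\ge L:=\lceil\log^2n\rceil$, after enlarging $\rho$. It also allows us to replace $(I-P)B^h\bY$ by $(I-P)\bY_h$ for $h<L$.

Let $m=\lfloor n^{1/7}\rfloor$ and $\cV=\cV_m$. Put $|y|_\Gamma^2=\langle\Gamma y,y\rangle$, and let $y_1,\dots,y_m$ be a basis of $\cV$ which is orthonormal for this norm. Let $\iota=n^{-1/2}(1,\dots,1)^T$.

\textbf{a)} We show that the following $\mathcal F$-measurable statements hold whp:
\begin{enumerate}
\item[(A)] $n^{1/3}|\bX y|_6\le K|y|_\Gamma$ for all $y\in\cV$;
\item[(B)] the Gram matrix of the vectors $S^j\bX y_i$, $0\le j\le L$, $i\le m$, is at least $I/(5K_0)$;
\item[(C)] $|\iota^TS^j\bX y_i|\le n^{-1/3}$ for these $j$ and $i$.
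\end{enumerate}
By iv), $\Gamma\le K_0\Sigma$. As $\Gamma=\Psi\Gamma\Psi^T+\Sigma$, this gives $|\Psi^Ty|_\Gamma^2\le(1-1/K_0)|y|_\Gamma^2$. By Jensen's inequality and iv),
$$
\|\langle\Psi^h\epsilon_0,y\rangle\|_{12}\le\|\langle X_0,(\Psi^T)^hy\rangle\|_{12}\le K\rho^h|y|_\Gamma .
$$
By (\ref{wu}) and H\"older's inequality, the time average of any product of at most six variables $\langle X_{t+j},y_i\rangle$ thus has variance at most $K/n$, uniformly in the lags and indices.

The empirical tensor of sixth moments therefore differs from its mean by $O_p(m^3n^{-1/2})=o_p(1)$ in Euclidean norm. Together with iv), this gives (A). The squares of the quantities in (C) add up to $O_p(mL/n)$, which gives (C). The Gram matrix in (B) differs from the covariance matrix of the $\langle X_j,y_i\rangle$ by $O_p(mLn^{-1/2})$. For $z_0,\dots,z_L\in\cV$, let $w_s=\sum_{j=s}^L(\Psi^T)^{j-s}z_j$, so that $z_s=w_s-\Psi^Tw_{s+1}$. Then (B) follows from
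$$
\operatorname{var}\sum_{j=0}^L\langle X_j,z_j\rangle\ge\sum_{s=0}^L\langle\Sigma w_s,w_s\rangle
\ge\frac1{K_0}\sum_{s=0}^L|w_s|_\Gamma^2\ge\frac1{4K_0}\sum_{s=0}^L|z_s|_\Gamma^2 .
$$

\textbf{b)} Work under $\QQ_n^\cV$, conditionally on $\mathcal F$, on the event (A)--(C). Fix $k\le\bar k$ and $\hat v\in\{\hat v_1,\dots,\hat v_n\}$, and put $u_h=\bY_h\hat v$. Apply Lemma \ref{cond} first to $\bX\hat v$ and then to $Pu_0,\dots,Pu_{L-1}$, each time adding $u_h$ to $M$ beforehand. This produces i.i.d.\ $N(0,I/n)$ vectors $g_0,\dots,g_L$. Since $u_0=S\bX\hat v$ and $u_{h+1}=SPu_h$, induction shows that $u_h$ and $Pu_h$ lie in
$$
E_h=\operatorname{span}\{S^j\bX y_i,\ S^jg_l:\ i\le m,\ \ 0\le j,l\le h+1\}.
$$

With probability at least $1-Kn^2e^{-n^{1/3}}$, the following hold for all $j,l\le L$. We have $n^{1/3}|g_l|_6\le K$ and $\big||S^jg_l|^2-1\big|\le Kn^{-1/3}$. The inner product of $S^jg_l$ with $\iota$, or with any other of the spanning vectors, is at most $Kn^{-1/3}$ in absolute value. These bounds follow from Gaussian concentration for Lipschitz functions and from the Hanson--Wright inequality \cite{RV13}. The latter states, in particular, that $\pr(|\xi^TA\xi-\operatorname{tr}A|>s)\le2e^{-as^2/N}$ for standard normal $\xi\in\RR^N$, $\|A\|_\cL\le1$, $s\le N$ and an absolute constant $a>0$.

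There are $O(mL)=o(n^{1/3})$ spanning vectors, so by (B) their joint Gram matrix is at least $I/K$. Every $u\in E_h$ thus has coefficients whose squares add up to at most $K|u|^2$. Use (A), (C), the bound $|S^jx|_6\le|x|_6$ and the Cauchy--Schwarz inequality. Since $\sqrt{mL}\,n^{-1/3}=o(n^{-0.26})$, we obtain for large $n$
\begin{equation}\label{equiv}
n^{1/3}|u|_6\le K(h+1)|u|,\qquad|\iota^Tu|\le n^{-0.26}|u| .
\end{equation}

\textbf{c)} Consider the event that (A)--(C) hold, but (\ref{equiv}) fails for $u=(I-P_k)\bY_h\hat v_i$ with some $k\le\bar k$, $h<L$, $i\le n$. By b), its $\QQ_n^\cV$-probability is at most $Kn^4e^{-n^{1/3}}$. By iv), $n(J-J(\cV))=O(n^{2/7})$. So its $\PP_n$-probability tends to 0 by (\ref{entropy}).

The rows $a_t$ of $\bA=(I-P)\bY_h$ lie in the span of $\hat v_1,\dots,\hat v_n$. Minkowski's inequality and (\ref{equiv}) give
$$
\Big(\frac1n\sum_t\|a_t\|^6\Big)^{1/3}\le\sum_{i=1}^nn^{2/3}|\bA\hat v_i|_6^2\le K(h+1)^2\|\bA\|_\cS^2 .
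$$
Similarly, $\|\bar a\|^2=\sum_i(\iota^T\bA\hat v_i)^2\le n^{-0.52}\|\bA\|_\cS^2$. Lemma \ref{stable} completes the proof.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{thmcov}})
We use the subsequence argument and the processes $Y^*,Y$ from the proof of Theorem \ref{thmcomp}, with $f(x,x')=(x\otimes x,x\otimes x')$.

\textbf{a)} By Lemma \ref{six} and $\|\cdot\|_4\le\|\cdot\|_2^{1/4}\|\cdot\|_6^{3/4}$, Lemma \ref{couple} applies with $\nu=2$. Hence $\|T_n(Y^*)-T_n(Y)\|_2\to0$.

Lemma \ref{six} also gives $\max_s\|\hat\Psi_n^h\hat\epsilon_s\|\le Kn^{1/6}\rho^h$. Using the identity in (\ref{init}) for $t\le\log^2n$ and the inequality for larger $t$, we get
\begin{equation}\label{init2}
\sum_{t\ge0}\|\hat\Psi_n^tX_0\|^2=O_p(n^{1/3}\log^2n)=o_p(\sqrt n).
\end{equation}
By (\ref{start}), (\ref{init1}) and (\ref{init2}),
$$
\sum_t\big(\|X_t^*-Y_t^*\|_4+\|X_t^*-Y_t^*\|_4^2\big)=o(\sqrt n).
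$$
So replacing $X^*$ by $Y^*$ changes $\sqrt n(\hat\Gamma_n^*,\hat C_n^*)$ by $o(1)$ in $L^2$.

\textbf{b)} Next we check the centering. We have $\E^*f(Y_0^*,Y_1^*)=(\Gamma^*,\hat\Psi_n\Gamma^*)$, where $\Gamma^*=\sum_h\hat\Psi_n^h\Sigma^*(\hat\Psi_n^h)^T$ and $\Sigma^*=\E^*\epsilon_1^*\otimes\epsilon_1^*$. As in Lemma 5.4 of \cite{FN},
\begin{align*}
\Sigma^*&=\bY^T(I-P)\bY-\bar\epsilon\otimes\bar\epsilon\\
&=\hat\Gamma_n-\hat\Psi_n\hat\Gamma_n\hat\Psi_n^T+\frac1n(X_n\otimes X_n-X_0\otimes X_0)-\bar\epsilon\otimes\bar\epsilon .
\end{align*}
The first two terms telescope in the series for $\Gamma^*$, because $\bX(\hat\Psi_n^T)^h\to0$ as $h\to\infty$. Since $\hat\Psi_n\hat\Gamma_n=\hat C_n\hat\Pi_{k_n}$, both $\|\Gamma^*-\hat\Gamma_n\|_\cS$ and $\|\hat\Psi_n\Gamma^*-\hat C_n\hat\Pi_{k_n}\|_\cS$ are at most
$$
\sum_{h\ge0}\Big(\frac1n\|\hat\Psi_n^hX_n\|^2+\frac1n\|\hat\Psi_n^hX_0\|^2+\|\hat\Psi_n^h\bar\epsilon\|^2\Big).
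$$
The last row of $B^h\bY$ is $\hat\Psi_n^hX_n$, and the last row of $\bY_h$ is zero. So Lemma \ref{last} gives $\|\hat\Psi_n^hX_n\|\le K\rho^h\log n$. With (\ref{init2}) and Lemma \ref{six}, the sum is $o(n^{-1/2})$. Hence the Mallows distance between the bootstrap statistic of the theorem and $T_n(Y)$ tends to 0.

\textbf{c)} It remains to find the limit of $T_n(Y)$. With $V_t=Y_{t-1}\otimes\eta_t$, the recursion gives
\begin{align*}
Y_t\otimes Y_t-\Psi(Y_{t-1}\otimes Y_{t-1})\Psi^T&=\eta_t\otimes\eta_t+V_t\Psi^T+\Psi V_t^T,\\
Y_{t-1}\otimes Y_t&=\Psi(Y_{t-1}\otimes Y_{t-1})+V_t .
\end{align*}
By ii), the map $A\mapsto A-\Psi A\Psi^T$ has a bounded inverse. Up to $O(n^{-1/2})$ in $L^2$, $T_n(Y)$ is therefore a continuous linear function, depending only on $\Psi$, of
$$
n^{-1/2}\sum_{t=1}^n(\eta_t\otimes\eta_t-\Sigma,\ V_t).
$$
The summands are stationary, ergodic, square integrable martingale differences. So the sum converges in $d_2$ to a Gaussian limit. Its two components are uncorrelated, because $\E Y_{t-1}=0$. The covariance of the second depends only on $\Gamma$ and $\Sigma$. The covariance of the first is that of $G\otimes G$ plus the fourth cumulant tensor of $\eta_t$. By (\ref{eta}), this tensor is $\sum_jp_j^4=\kappa(c)$ times that of $\epsilon_0$. The same calculation applies to the data and to Gaussian innovations. So the limiting covariance of $T_n(Y)$ is $\Omega_G+\kappa(c)(\Omega-\Omega_G)$, which proves the first assertion.

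If $\E\langle\epsilon_0,y\rangle^4=3\langle\Sigma y,y\rangle^2$ for all $y$, then $\Omega=\Omega_G$ by polarization. In that case, or if $c_n\pto0$, the bootstrap is valid for both operators. Otherwise, choose $y$ for which the equality fails, and apply the functional $A\mapsto\langle(A-\Psi A\Psi^T)y,y\rangle$ to the first component. Its variances under the two Gaussian laws differ by
$$
(1-\kappa(c_n))\big(\E\langle\epsilon_0,y\rangle^4-3\langle\Sigma y,y\rangle^2\big),
$$
which tends to 0 in probability only if $c_n\pto0$.
\end{proof}

\end{document}
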